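\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Critical Dimensions for the Equivalence of Pivot-Based and Sandwich-Based Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a possibly misspecified likelihood, a confidence region can be built from the sandwich variance estimate or from a self-normalized score, called the pivot. Harmon and Hoff compared the two boundaries for a fixed number $p$ of parameters. We determine how fast $p$ may grow with the sample size $n$ in regression models with sub-Gaussian covariates. For a concave log-likelihood whose score grows like $|t|^\gamma$, and $p=o(n)$, the nearest boundaries agree to first order in all directions if and only if $p=o(n^{(1+\gamma)/(1+2\gamma)})$. The critical dimension is thus $n$ for logistic regression and $n^{2/3}$ for probit regression. For Poisson regression it is $\sqrt n\log n$, with an explicit constant, although distant points enter the pivot region once $p$ is of order $\log^2n$. In all these models the local volume radii of the two regions agree whenever $p=o(n)$.
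\end{abstract}

\section{Introduction}

A likelihood that is only a working model still defines a target, the pseudo-true parameter. The usual confidence region for this target is the ellipsoid built from the sandwich variance estimate of Huber (1967) and White (1982). It tends to undercover unless $n$ is much larger than $p$.

Harmon and Hoff (2015) proposed instead to retain the parameter values at which the score, normalized by its own empirical second moment matrix, is small. Their pivot is a generalized score statistic (Boos, 1992) and a form of the $S$ statistic of Stock and Wright (2000). Their Theorem 1 states that, for fixed $p$, boundary points of the two regions in the same direction from the estimator differ by $o(n^{-1/2})$ almost surely. They interpret this as equality of volumes, and hence of efficiency. Two questions remain. The pivot helps most when $p$ is appreciable, and the theorem does not say how large $p$ can be. Also, the argument locates a boundary point near the estimator without excluding others. Distant ones can arise when the expected score has a second zero (Freedman, 2007), and we will see that in growing dimension they arise even for concave log-likelihoods.

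Several authors have studied related questions for growing $p$. Expansions of the estimator are given by He and Shao (2000), Spokoiny (2012) and Kuchibhotla (2018). For logistic and Poisson regression, the last of these requires the product of the largest covariate norm and the estimation error to be bounded, which amounts to $p=O(\sqrt n)$. Ostrovskii and Bach (2021), Liu and Harchaoui (2023) and Chardon et al.\ (2024) give risk bounds or confidence sets that are accurate up to constant or logarithmic factors. Naumov et al.\ (2026) bound the coverage error of regions calibrated by chi-squared quantiles. Closest to our subject, Chang and Kuchibhotla (2024) normalize each coordinate of the score separately. Their sets are valid for $p=o(n)$ up to logarithms, and match normal-theory sets in the range where the estimator is asymptotically normal. We know of no published result that identifies the dimension at which the pivot and sandwich regions separate.

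We bound the gap between the boundaries from above and from below by the same quantity, the largest contribution that one observation can make to the normalizing matrix. The main tool is a uniform law of large numbers that holds for all $p=o(n)$ once a few observations, depending on the parameter, are set aside. It adapts the separation of typical and exceptional observations used for covariance matrices by Bourgain (1999) and Adamczak et al.\ (2010). We also use leave-one-out estimators, as in El Karoui et al.\ (2013).

Section \ref{s:method} defines the regions and lists the assumptions. Section \ref{s:one} gives the sharp results for models with one linear predictor, followed by examples. Section \ref{s:multi} extends the upper bound to several predictors and to likelihoods that are not concave. The proofs are in the appendices.

\section{Pivot Method}\label{s:method}

For each $n$, let $(x_i,y_i)$, $i\le n$, be independent copies of a pair $(x,y)$ whose law may depend on $n$. Here $x$ is a $p\times m$ matrix, $m$ is fixed, and $p=o(n)$ unless stated otherwise. The working log-likelihood of one observation is $\ell(y,x^T\theta)$, three times continuously differentiable in its second argument. Let $\theta^*$ be the pseudo-true parameter and put
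\[
g(t)=-\nabla_t\,\ell(y,x^T\theta^*+t),\qquad\text{so that } E[xg(0)]=0.
\]
With $g_i$ the version for observation $i$ and $t_i=x_i^T(\theta-\theta^*)$, define
\[
S_n(\theta)=\frac1n\sum_i x_ig_i(t_i),\quad
A_n(\theta)=\frac1n\sum_i x_ig_i'(t_i)x_i^T,\quad
B_n(\theta)=\frac1n\sum_i x_ig_i(t_i)g_i(t_i)^Tx_i^T .
\]
Let $A(\theta)$ and $B(\theta)$ be the expectations of the two matrices. Write $A=A(\theta^*)$, $B=B(\theta^*)$ and $V=A^{-1}BA^{-1}$. The estimator $\htheta$ solves $S_n(\htheta)=0$, and $\hat A=A_n(\htheta)$, $\hat B=B_n(\htheta)$. The pivot and sandwich statistics are
\begin{align}
Q(\theta)&=nS_n(\theta)^TB_n(\theta)^{-1}S_n(\theta)=\sup_v\frac{n(v^TS_n(\theta))^2}{v^TB_n(\theta)v},\label{e:Q}\\
W(\theta)&=n(\theta-\htheta)^T\hat A\hat B^{-1}\hat A(\theta-\htheta).\nonumber
\end{align}
The supremum, with $0/0=0$, defines $Q$ when $B_n$ is singular. For a fixed $\alpha\in(0,1)$ let $q=\chi^2_{p,1-\alpha}$. The two regions are $\{Q\le q\}$ and $\{W\le q\}$.

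For a unit vector $u$ let $r_{PV}(u)=\inf\{r>0:Q(\htheta+ru)\ge q\}$, with $\inf\emptyset=\infty$, and define $r_{SW}(u)$ from $W$ in the same way. The gap between the nearest boundaries is
\[
\Delta_n=\sup_{|u|=1}\left|\frac{r_{PV}(u)}{r_{SW}(u)}-1\right|.
\]
To account for all solutions of $Q=q$ in a parameter set $\Theta$, let $D_n$ be the infimum of the $t>0$ such that, on $\Theta$, we have $Q<q$ where $\sqrt{W/q}<1-t$ and $Q>q$ where $\sqrt{W/q}>1+t$.

The growth of the score is described by a nondecreasing function $\Psi:[0,\infty)\to[1,\infty)$ with $\Psi(s+t)\le\Psi(s)\Psi(t)$. The main cases are \emph{power growth}, $\Psi(t)=(1+t)^\gamma$ with $\gamma\ge0$, and \emph{exponential growth}, $\Psi(t)=e^t$. We make three assumptions, in which $\Psi$ and $K\ge1$ do not depend on $n$.
\begin{enumerate}
\item[(A1)] $\Theta$ is compact and convex, and lies between the balls of radii $1/K$ and $K$ about $\theta^*$. Also $A\succeq I/K$ and $B\succeq I/K$.
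\item[(A2)] $E\exp(|x^Tv|^2/K^2)\le2$ for every unit vector $v$.
\item[(A3)] There is $\xi=\xi(x,y)\ge0$, with $\sup_nE(\xi+\Psi(\xi))^k<\infty$ for every $k$, such that
\[
|g(t)|+\|g'(t)\|+\|g''(t)\|\le K\Psi(\xi+|t|)\quad\text{for } t=x^T(\theta-\theta^*),\ \theta\in\Theta .
\]
\end{enumerate}
Neither the conditional mean nor the conditional variance has to be modeled correctly, and the coordinates of $x$ may be dependent.

Throughout,
\[
\delta_n=\sqrt{(p+\log n)/n},
\]
and $c,C$ are positive constants free of $n$ and $p$. ``With high probability'' means with probability $1-O(n^{-2})$. Such statements hold almost surely for all large $n$, by the Borel--Cantelli lemma.

\section{One-Predictor Asymptotics and Examples}\label{s:one}

In this section we assume (A1)--(A3) and
\begin{enumerate}
\item[(A4)] $m=1$, $\ell(y,\cdot)$ is concave on $\mathbb R$, and $A(\theta)\succeq I/K$ on $\Theta$.
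\end{enumerate}
With high probability $\htheta$ then exists and is the unique maximizer of the likelihood. The lower bounds also require that $\Psi$ does not overstate the growth:
\begin{enumerate}
\item[(A5)] $g(t)-g(-t)\ge\Psi(t-\xi)/K$ for all $t\ge\xi$.
\end{enumerate}

\subsection{One-Predictor Asymptotics}

Define
\[
H_n=\max_{i\le n}\sqrt{q\,x_i^TVx_i/n},\qquad \lambda_n(s)=\frac pn\,\Psi(sH_n)^2 .
\]
Thus $H_n$ is the largest distance that a fitted linear predictor can move within the ellipsoid based on $V$. With high probability,
\begin{equation}\label{e:H}
cp/\sqrt n\le H_n\le C\sqrt{p(p+\log n)/n}.
\end{equation}

\begin{theorem}\label{t:main}
Fix $\eta\in(0,1)$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $\lambda_n(1+\eta)\le c$, then $\Delta_n\le C\{\delta_n+\lambda_n(1+\eta)\}$.
\item[(b)] If (A5) holds and $p\le n^{1-\eta}$, then $\Delta_n\ge c\min\{1,\lambda_n(1-\eta)\}-C\delta_n$.
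\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:iff}
Assume (A5).
\begin{enumerate}
\item[(a)] Under power growth, $\Delta_n\to0$ almost surely if and only if $p=o(n^{(1+\gamma)/(1+2\gamma)})$.
\item[(b)] Under exponential growth, suppose that $H_n/\log n$ converges almost surely to a constant $\tau\in[0,\infty]$. Then $\Delta_n\to0$ almost surely if $\tau<1/4$, and not if $\tau>1/4$.
\end{enumerate}
In the negative cases convergence in probability also fails.
\end{corollary}
\begin{proof} Both results are proved in Appendix \ref{a:one}.\end{proof}

The quantity $\lambda_n$ has a simple meaning. Moving $\theta$ in the direction $Vx_i$ raises the score of observation $i$ to about $\Psi(H_n)x_i$. This adds a rank-one term of norm about $\lambda_n(1)$ to $B_n(\theta)$, which lowers the pivot. The sandwich evaluates $B_n$ only at $\htheta$ and is unaffected. The same term can produce solutions far from $\htheta$.

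\begin{theorem}\label{t:all}
Put $p^\dagger=n^{2/(2+\gamma)}$ under power growth and $p^\dagger=\log^2n$ under exponential growth. There are constants $c_0,C_0>0$ for which the following hold with high probability.
\begin{enumerate}
\item[(a)] Let $p\le c_0p^\dagger$ and, under power growth, $p=o(n^{(1+\gamma)/(1+2\gamma)})$. Then $D_n\le C\{\delta_n+\lambda_n(1)\}\to0$.
\item[(b)] Let (A5) hold and $p\ge C_0p^\dagger$. Then $Q(\theta)<q$ for some $\theta\in\Theta$ with $|\theta-\htheta|\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{a:one}.\end{proof}

For $\gamma\le1$ the condition of Corollary \ref{c:iff} therefore controls every solution in $\Theta$. For faster growth, distant points appear before the nearest boundary is disturbed.

Once the boundaries separate, they no longer give a comparison of volumes. Near $\htheta$ the comparison nevertheless remains true, whatever $\Psi$ is.

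\begin{theorem}\label{t:vol}
Let $r_n\to0$ with $r_n\sqrt{n/p}\to\infty$. For every sequence $p=o(n)$,
\[
\left(\frac{\vol\{\theta:Q(\theta)\le q,\ |\theta-\htheta|\le r_n\}}{\vol\{\theta:W(\theta)\le q\}}\right)^{1/p}\to1\quad\text{almost surely.}
\]
\end{theorem}
\begin{proof} See Appendix \ref{a:one}.\end{proof}

The left side is the ratio of the radii of balls with the same volumes as the two sets. In this sense the pivot loses no efficiency locally, even in dimensions where $\Delta_n$ diverges.

\subsection{One-Predictor Examples}

Suppose that (A1) and (A2) hold, $|\theta^*|$ is bounded, and $y$ has bounded moments of every order. The models in Table \ref{tab} then satisfy (A3) and (A5). For binary data take $\xi=1+|x^T\theta^*|$, and for counts add $\log(1+y)$. For linear regression take $\xi=1+|y-x^T\theta^*|$. Assumption (A4) holds because $E[xx^T]\succeq cI$ (see Lemma \ref{l:fit}) and $g'(t)$ is bounded below when $\xi+|t|$ is bounded.

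\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Working model & $\Psi(t)$ & Nearest solutions & All solutions\\
\hline
Logistic & $1$ & $n$ & $n$\\
Probit, least squares & $1+t$ & $n^{2/3}$ & $n^{2/3}$\\
Quartic loss ($\gamma=3$ below) & $(1+t)^3$ & $n^{4/7}$ & $n^{2/5}$\\
Poisson & $e^t$ & $\sqrt n\log n$ & $\log^2n$\\
\hline
\end{tabular}
\caption{Order of the dimension at which equivalence of the boundaries ends.}\label{tab}
\end{table}

\subsubsection{Binary Data}\label{s:binary}

For logistic regression, Theorems \ref{t:main} and \ref{t:all} give $\Delta_n+D_n\le C\delta_n$. For $p\ge\log n$ this rate cannot be improved. Let $x=(w,(1-w)z^T)^T$, with $w$ Bernoulli$(1/2)$ and $z\sim N(0,I_{p-1})$ independent. Let $P(y=1\mid x)$ be $1/3$ if $w=1$ and $1/2$ otherwise. Suppose that $k$ observations have $w=1$, with mean response $\bar y$, and put $v=\bar y(1-\bar y)$. All the matrices are block diagonal. Along the first axis through $\htheta$, with $\mu$ the fitted probability for $w=1$,
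\[
Q=\frac{k(\mu-\bar y)^2}{v+(\mu-\bar y)^2},\qquad W=kv(\operatorname{logit}\mu-\operatorname{logit}\bar y)^2 .
\]
The lower pivot endpoint, if there is one, is $\mu=\bar y-\sqrt{vq/(k-q)}$. Since $\bar y\to1/3$, we have $\operatorname{logit}'\mu\ge1/v+c(\bar y-\mu)$ for $\mu<\bar y$. Integrating gives, in this direction,
\[
r_{PV}/r_{SW}\ge1+c\sqrt{p/n},\qquad \sqrt n\,(r_{PV}-r_{SW})\ge cp/\sqrt n .
\]
The calculation applies to any $p\le n$ for which the sandwich region exists. Hence the condition $p=o(n)$ cannot be dropped.

\subsubsection{Count Data}

Fit a Poisson regression with an intercept and $p-1$ independent standard normal covariates. Let $y$ be independent of $x$, with mean $\mu$ and variance $\sigma^2$, so that overdispersion is allowed. Then $V=(\sigma/\mu)^2I$, and $H_n\sim\sigma p/(\mu\sqrt n)$ when $p/\log n\to\infty$. By Corollary \ref{c:iff}, the nearest boundaries separate at
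\[
p=\frac{\mu}{4\sigma}\sqrt n\log n .
\]
Already for $C_0\log^2n\le p=o(\sqrt n)$, the equation $Q=q$ has solutions in $\Theta$ with $W/q\to\infty$. This is shown after the proof of Theorem \ref{t:all}.

\subsubsection{Linear Regression with Power Loss}

In this example we can find the limit of the gap at the critical dimension. Let $x\sim N(0,I_p)$ and $y=x^T\theta^*+\rho$. The error $\rho$ is independent of $x$ and has a fixed, nondegenerate, symmetric law with all moments. For $\gamma>0$ take $-\ell(y,t)=\{1+(y-t)^2\}^{(1+\gamma)/2}/(1+\gamma)$. Then $g(t)=\psi(t-\rho)$ with $\psi(t)=t(1+t^2)^{(\gamma-1)/2}$. Put $a=E\psi'(\rho)$ and $b=E\psi(\rho)^2$.

\begin{theorem}\label{t:window}
Suppose that
\[
\frac{p}{bn}\left(\frac{bp^2}{a^2n}\right)^{\gamma}\to\kappa\in(0,\infty).
\]
If $\gamma>1$, suppose also that $\kappa\ne\kappa_c=(\gamma-1)^{\gamma-1}/\gamma^\gamma$. Then, almost surely,
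\[
1+\Delta_n\to R=\inf\{s>0:s^2>1+\kappa s^{2\gamma}\}\in(1,\infty].
\]
\end{theorem}
\begin{proof} See Appendix \ref{a:one}.\end{proof}

For $\gamma<1$ the limit is always finite. For $\gamma=1$ it is $(1-\kappa)_+^{-1/2}$. For $\gamma>1$ it increases to $\sqrt{\gamma/(\gamma-1)}$ as $\kappa\uparrow\kappa_c$, and then jumps to infinity.

\section{Multi-Predictor Theory and Examples}\label{s:multi}

Without (A4), the upper bound survives with an unspecified constant inside $\Psi$.

\begin{theorem}\label{t:multi}
Assume only (A1)--(A3). There is a constant $C_1$ such that, if $\bar\lambda_n=(p/n)\Psi(C_1p/\sqrt n)^2\to0$, then with high probability $S_n$ has a unique zero $\htheta$ within $C\delta_n$ of $\theta^*$, and
\[
\Delta_n\le C(\delta_n+\bar\lambda_n).
\]
In particular, if $p=o(\sqrt n)$, then almost surely
\begin{equation}\label{e:abs}
\sqrt n\,\sup_{|u|=1}|r_{PV}(u)-r_{SW}(u)|=O\Big(\sqrt{p(p+\log n)/n}\Big)\to0 .
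\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{a:multi}.\end{proof}

Statement \eqref{e:abs} is the conclusion of Harmon and Hoff for the nearest solution, made uniform in the direction, given a rate, and extended from fixed $p$ to $p=o(\sqrt n)$. By Section \ref{s:binary}, this range is the largest possible under (A1)--(A3).

Multinomial logistic regression with a fixed number of classes has $\Psi=1$. So does Student-$t$ regression with fixed scale, where $\xi=0$ and no moment of $y$ is needed. For these models $\Delta_n\le C\delta_n$ whenever $p=o(n)$. A general likelihood of fixed dimension is the case $m=p$, $x=I$. There (A3) holds if the first three derivatives of the log-likelihood have an envelope on $\Theta$ with all moments. Under only the conditions of White (1982), $\htheta$ is strongly consistent and $A_n,B_n$ converge uniformly to continuous limits, so Lemma \ref{l:det} still gives the convergence in \eqref{e:abs}, without the rate.

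\section{Discussion}

In fixed dimension, agreement of the nearest boundaries implies agreement of the local volumes. In growing dimension these two properties have different thresholds, and agreement of all solutions has a third. The thresholds for boundaries depend on the tail of the working score, so that models as similar as logit and probit behave differently. For $p\le n^{1-\eta}$ the sandwich estimates $V$ consistently in operator norm (Lemma \ref{l:fit}), so $H_n$ can be estimated and used as a diagnostic.

Our results compare the two regions at the same critical value and make no claim about their coverage. We have not treated the borderline cases $\tau=1/4$ and $\kappa=\kappa_c$, heavy-tailed covariates, or the volume of the distant part of the pivot region.

\appendix
\section{General Results}\label{a:gen}

Translate the parameter so that $\theta^*=0$. Put
\[
d=p+\log n,\quad N=n/d=\delta_n^{-2},\quad L=(\log N)^{3/4},\quad M_i=\Psi(\xi_i),\quad \|h\|_*=(nh^TV^{-1}h/q)^{1/2}.
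\]
Let $[t]$ be the projection of $t\in\mathbb R^m$ onto the ball of radius $L$. The exceptional observations at $\theta$ are
\[
J(\theta)=\{i:M_i>N^{1/10}\text{ or }|x_i^T\theta|>L\}.
\]
Let $S^\circ,A^\circ,B^\circ$ be $S_n,A_n,B_n$ with the terms $i\in J(\theta)$ deleted. We fix $\eps\in(0,1/24]$, to be taken as small as needed. Constants $c,C$ do not depend on $\eps$, and all statements are for sufficiently large $n$.

Submultiplicativity gives $\Psi(t)\le\Psi(1)^{t+1}$. Hence $\Psi(L)=N^{o(1)}$, and by (A2) every moment of $\Psi(|x^T\theta|)$ is bounded for $|\theta|\le K$. By (A3) and H\"older's inequality, $A(\theta)$ and $B(\theta)$ are bounded and Lipschitz on $\Theta$ in operator norm, uniformly in $n$. In particular $cI\preceq V\preceq CI$. Also $cp\le q\le Cp$.

\begin{lemma}\label{l:det}
Fix $s>1$. Suppose that $S_n(\htheta)=0$ and that $\|A_n(\theta)-A\|+\|B_n(\theta)-B\|\le\omega$ whenever $\|\theta-\htheta\|_*\le s$. If $\omega$ is below a constant depending on $s$, then on this ellipsoid $\sqrt{Q/q}$ and $\sqrt{W/q}$ both equal $(1+O(\omega))\|\theta-\htheta\|_*$, and $\Delta_n\le C\omega$.
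\end{lemma}
\begin{proof}
We have $S_n(\htheta+h)=\int_0^1A_n(\htheta+th)h\,dt=Ah+O(\omega|h|)$ and $B_n(\htheta+h)^{-1}=B^{-1}+O(\omega)$. This gives the formula for $Q$, and the one for $W$ follows in the same way. On each ray, both statistics therefore first reach $q$ at $\|h\|_*=1+O(\omega)$.
\end{proof}

\begin{lemma}\label{l:sparse}
With probability $1-O(n^{-3})$:
\begin{enumerate}
\item[(i)] $\|\sum_{i\in I}x_ix_i^T\|\le C\{d+|I|\log(en/|I|)\}$ for all nonempty sets $I$ of indices. In particular the norm is at most $Cd$ if $|I|\le2d/\log N$, and $\max_i\|x_i\|^2\le Cd$.
\item[(ii)] $\max_i(\xi_i+M_i)\le n^\eps$ and $\sum_iM_i^2\le Cn$.
\item[(iii)] $|J(\theta)|\le\eps d/\log N$ for all $|\theta|\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $v$, (A2) gives $P(\sum_{i\in I}|x_i^Tv|^2>K^2t)\le2^{|I|}e^{-t}$. The operator norm is at most twice the maximum of the quadratic form on a $1/4$-net of at most $9^p$ points. A union bound over this net, the size $k$ of $I$, and the at most $(en/k)^k$ sets of that size proves (i).

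The first claim in (ii) is Markov's inequality for a high moment. The second follows because an average of $n$ independent centered variables with bounded sixth moments has sixth moment $O(n^{-3})$.

For (iii) put $k_0=\eps d/(2\log N)$ and $k=\lceil k_0\rceil$. If $|x_i^T\theta|>L$ for $k$ indices, then (i) gives $L^2\le C\{d/k+\log(en/k)\}=O(\log N)$, which is false. Next, $\pi=P(M_1>N^{1/10})$ decays faster than every power of $N$, while $n/k\le2N\log N/\eps$. The probability that $k$ of the $M_i$ exceed $N^{1/10}$ is thus at most
\[
(en\pi/k)^k\le N^{-6k_0/\eps}=e^{-3d}\le n^{-3}.
\]
So each of the two conditions defining $J(\theta)$ holds for fewer than $k_0$ indices.
\end{proof}

Put $G(\theta)=\max_i\Psi(\xi_i+|x_i^T\theta|)$. Parts (i) and (iii) imply that, on $\Theta$,
\begin{equation}\label{e:spike}
\|A_n(\theta)-A^\circ(\theta)\|\le CG(\theta)/N,\qquad 0\preceq B_n(\theta)-B^\circ(\theta)\preceq CN^{-1}G(\theta)^2I .
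\end{equation}

\begin{lemma}\label{l:ulln}
With probability $1-O(n^{-3})$,
\[
|S_n(0)|+\sup_{\theta\in\Theta}\big\{\|A^\circ(\theta)-A(\theta)\|+\|B^\circ(\theta)-B(\theta)\|\big\}\le C\delta_n .
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be $g'$ or $gg^T$, and let $M=\Psi(\xi)$. Then $\|\Gamma(t)\|+\|\Gamma'(t)\|\le CM^2\Psi(|t|)^2$ on the convex set $x^T\Theta$, which $[\,\cdot\,]$ maps into itself. For $z=(\theta,v)$ with $\theta\in\Theta$ and $|v|=1$, define
\[
f_z=1\{M\le N^{1/10}\}\,[x^Tv]^T\Gamma([x^T\theta])[x^Tv].
\]
Since $\Psi(L)=N^{o(1)}$,
\begin{equation}\label{e:lip}
|f_z|\le N^{1/4},\qquad |f_z-f_{z'}|\le N^{1/4}\{|x^T(\theta-\theta')|+|x^T(v-v')|\}.
\end{equation}
H\"older's inequality also gives $\|f_z\|_{L^2}\le C$ and $\|f_z-f_{z'}\|_{L^2}\le C|z-z'|$.

For $0\le j\le\lceil\log_2N\rceil$ choose a $2^{-j}$-net $T_j$ of the index set with $\log|T_j|\le C(j+1)p$. At level $0$ consider the functions $f_z$, $z\in T_0$. At level $j\ge1$ consider $f_z-f_{z'}$ with $z\in T_j$, $z'\in T_{j-1}$ and $|z-z'|\le3\cdot2^{-j}$. By Bernstein's inequality, except with probability $e^{-3(j+1)d}$, the sample mean of every function at level $j$ is within
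\[
C\big\{2^{-j}\sqrt{(j+1)/N}+(j+1)N^{-3/4}\big\}
\]
of its expectation. These bounds sum to at most $C\delta_n$. Passing from the finest net to an arbitrary $z$ costs $CN^{-3/4}$, by \eqref{e:lip} and Lemma \ref{l:sparse}(i) with $|I|=n$. Thus the sample mean of $f_z$ is within $C\delta_n$ of $Ef_z$, uniformly in $z$.

It remains to undo the clipping. The event that $M>N^{1/10}$, $|x^T\theta|>L$ or $|x^Tv|>L$ has probability at most $N^{-2}$. By Cauchy--Schwarz, $Ef_z$ is within $C/N$ of $v^TA(\theta)v$ or $v^TB(\theta)v$, as the case may be. The $i$th value of $f_z$ equals the $i$th summand of $v^TA^\circ(\theta)v$ or $v^TB^\circ(\theta)v$ unless $i\in J(\theta)\cup J(v)$, and both are at most $N^{1/4}|x_i^Tv|^2$ in absolute value. By Lemma \ref{l:sparse}, the two averages differ by at most $CN^{-3/4}$. This proves the matrix bounds.

For $S_n(0)$, apply the same argument to $1\{M\le N^{1/10}\}g(0)^T[x^Tv]$, whose expectation is $O(1/N)$. In the last step the error is at most
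\[
\frac Cn\sum_{i\in J(v)}M_i|x_i^Tv|\le\frac Cn\sqrt{nd}=C\delta_n .\qedhere
\]
\end{proof}

The proofs of Lemmas \ref{l:sparse} and \ref{l:ulln} also apply when one observation is omitted from every sum, since expectations change by $O(1/n)$. With high probability, therefore, their conclusions hold for the full sample and for all $n$ reduced samples. We work on this event from now on.

\section{One-Predictor Results}\label{a:one}

Here (A4) is in force, so each $g_i$ is nondecreasing.

\begin{lemma}\label{l:fit}
Fix $\eta\in(0,1)$ and take $\eps$ small enough. We have $P(|x|^2\ge cp)\ge c$. With high probability:
\begin{enumerate}
\item[(i)] $A_n\succeq I/(2K)$ on $\Theta$, the estimator exists uniquely, $|\htheta|\le C\delta_n$, and \eqref{e:H} holds.
\item[(ii)] $\max_i|x_i^T\htheta|\le Cn^\eps\delta_n$.
\item[(iii)] $G(\theta)\le\max\{\Psi((1+\eta)sH_n),N^{1/4}\}$ whenever $s\ge1$ and $\|\theta-\htheta\|_*\le s$.
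\item[(iv)] If $p\le n^{1-\eta}$, then $\max_i|x_i^T\htheta|\le1$ and $\|\hat A-A\|+\|\hat B-B\|\le C\delta_n$.
\end{enumerate}
Moreover, $g_1(x_1^T\htheta)$ and $n^{-1}\sum_ig_i(x_i^T\htheta)^4$ are $O_P(1)$.
\end{lemma}
\begin{proof}
For unit $v$, Cauchy--Schwarz gives $1/K\le v^TBv\le C\{E(x^Tv)^2\}^{1/2}$. Thus $E[xx^T]\succeq cI$. As $E|x|^4\le Cp^2$, the Paley--Zygmund inequality gives $P(|x|^2\ge cp)\ge c$. This and Lemma \ref{l:sparse}(i) prove \eqref{e:H}. Concavity gives $A_n\succeq A^\circ\succeq I/(2K)$ on $\Theta$. The maximizer over $\Theta$ therefore has norm at most $2K|S_n(0)|\le C\delta_n$. It is interior, and so is the unique global maximizer. This proves (i).

Let $\htheta_{(i)}$ be the estimator without observation $i$, set to zero if the conclusions of Lemmas \ref{l:sparse} and \ref{l:ulln} fail for that reduced sample. It is independent of observation $i$ and has norm at most $C\delta_n$. Write $t=x_i^T\htheta$ and $t_0=x_i^T\htheta_{(i)}$. By (A2), with high probability $|t_0|\le C\delta_n\sqrt{\log n}$ for all $i$. Strong concavity of the reduced log-likelihood gives
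\begin{equation}\label{e:loo}
c|\htheta-\htheta_{(i)}|^2\le-g_i(t)(t-t_0)/n .
\end{equation}
If $|t|>|t_0|$, then $t-t_0$ has the sign of $t$, so the right side is at most $-g_i(0)(t-t_0)/n\le KM_i|t-t_0|/n$. Hence $|t-t_0|\le CM_i|x_i|^2/n\le Cn^\eps/N$, which proves (ii).

Inequality \eqref{e:loo} also gives $g_i(t)(t-t_0)\le0$, and so $|g_i(t)|\le|g_i(t_0)|$ by monotonicity. By independence $Eg_i(t_0)^4\le C$. This proves the final assertion.

For (iii) put $a_i=\xi_i+|x_i^T\htheta|\le Cn^\eps$, and note that $|x_i^T(\theta-\htheta)|\le sH_n$. If $a_i\le\eta sH_n$, the $i$th term of $G$ is at most $\Psi((1+\eta)sH_n)$. Otherwise $H_n\le Cn^\eps$. Then $N\ge n^{1/3}$ by \eqref{e:H}, and $|x_i^T\htheta|\le1$ by (ii). The term is now at most $(\Psi(1)n^\eps)^{\lceil1+1/\eta\rceil}\le N^{1/4}$.

In (iv), $N\ge n^\eta/2$. The first claim follows from (ii). It gives $G(\htheta)\le N^{1/4}$, and the second claim follows from \eqref{e:spike} and Lemma \ref{l:ulln}.
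\end{proof}

\begin{lemma}\label{l:ray}
Suppose that $\sqrt n\le p\le n^{1-\eta}$, and fix $s_1>0$. Let $i$ attain the maximum in $H_n$. For a sign $\sigma$ put
\[
h_i=\sqrt{q/n}\,\frac{Vx_i}{(x_i^TVx_i)^{1/2}},\qquad\theta_s=\htheta+s\sigma h_i,\qquad\zeta_s=g_i(x_i^T\theta_s).
\]
Then $\|h_i\|_*=1$ and $x_i^Th_i=H_n$. With high probability, for both signs and all $s\in[0,s_1]$,
\begin{equation}\label{e:ray}
\sqrt{Q(\theta_s)/q}\le s\left\{1-\frac{\zeta_s^2(x_i^TA^{-1}x_i)^2/(x_i^TVx_i)}{n+\zeta_s^2x_i^TB^{-1}x_i}\right\}^{1/2}+C\delta_n .
\end{equation}
\end{lemma}
\begin{proof}
Define $h_k$ in the same way for every index $k$, with $h_k=0$ if $x_k=0$. Since $|h_k|\le Cn^{-\eta/2}$, independence and (A2) show that with high probability $|x_j^Th_k|\le1$ for all $j\ne k$. Along the ray we then have $\Psi(\xi_j+|x_j^T\theta_s|)\le Cn^\eps\le N^{1/4}$ for $j\ne i$. By \eqref{e:spike} and Lemma \ref{l:ulln}, the two matrices computed without observation $i$ stay within $C\delta_n$ of $A$ and $B$. Consequently
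\begin{align*}
S_n(\theta_s)&=s\sigma Ah_i+O(\delta_n|h_i|)+\zeta_sx_i/n-\zeta_0x_i/n,\\
B_n(\theta_s)&\succeq(1-C\delta_n)(B+\zeta_s^2x_ix_i^T/n).
\end{align*}
Measure the four terms of $S_n(\theta_s)$ in the norm $w\mapsto\{nw^TB_n(\theta_s)^{-1}w/q\}^{1/2}$. By the Sherman--Morrison formula and $B^{-1}AV=A^{-1}$, the first gives the main term of \eqref{e:ray}, up to $C\delta_n$. The others are at most $C\delta_n$, $Cq^{-1/2}$ and $Cn^{\eps-1/2}$. All are $O(\delta_n)$ because $p\ge\sqrt n$.
\end{proof}

To work beyond the critical dimension we use the clipped score
\[
\bar S(\theta)=\frac1n\sum_{i:M_i\le N^{1/10}}g_i([x_i^T\theta])x_i .
\]

\begin{lemma}\label{l:clip}
With high probability, $\bar S$ is Lipschitz on $\Theta$, has Jacobian $A^\circ$ almost everywhere, and satisfies
\begin{equation}\label{e:path}
\bar S(\theta)-\bar S(\theta')=\int_0^1A^\circ(\theta'+t(\theta-\theta'))(\theta-\theta')\,dt .
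\end{equation}
It is the gradient of a function that is strongly convex on $\Theta$ with modulus $1/(2K)$. Also $|\bar S(0)|\le C\delta_n$ and $\sup_\Theta|\bar S-S^\circ|\le CN^{-7/8}$. If $p\ge\log n$, then uniformly on any shrinking ball about $0$,
\begin{equation}\label{e:clip}
\sqrt{Q(\theta)/q}\le\{n\bar S(\theta)^TB_n(\theta)^{-1}\bar S(\theta)/q\}^{1/2}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Each summand is the gradient of a function of $x_i^T\theta$. Termwise differentiation gives the Jacobian and \eqref{e:path}, and $A^\circ\succeq I/(2K)$ gives strong convexity. By Lemma \ref{l:sparse}, for any real numbers $w_i$,
\begin{equation}\label{e:few}
\Big|\sum_{i\in J(\theta)}w_ix_i\Big|^2\le Cd\sum_{i\in J(\theta)}w_i^2 .
\end{equation}
With $|w_i|\le KM_i$ this gives $|\bar S(0)-S_n(0)|\le C\delta_n$. With $|w_i|\le KN^{1/10}\Psi(L)\le N^{1/8}$ it gives the bound on $\bar S-S^\circ$.

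For \eqref{e:clip}, write $S_n=\bar S+(S^\circ-\bar S)+(S_n-S^\circ)$ and use the norm on its right side. Since $B_n\succeq B^\circ\succeq cI$ on the ball, the second term has norm $O(N^{-3/8})$. By Cauchy--Schwarz, $n\{v^T(S_n-S^\circ)\}^2\le|J(\theta)|\,v^TB_nv$ for every $v$. The third term therefore has norm at most $\sqrt{|J(\theta)|/q}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
(a) Fix $s\ge1$. Lemma \ref{l:ulln}, Lemma \ref{l:fit}(iii) and \eqref{e:spike} give
\begin{equation}\label{e:local}
\|A_n(\theta)-A\|+\|B_n(\theta)-B\|\le C\{\delta_n+\lambda_n((1+\eta)s)\}\quad\text{for }\|\theta-\htheta\|_*\le s .
\end{equation}
Here $1/N$ has been replaced by $p/n$. This is allowed because $d\le2p$ when $p\ge\log n$, while $H_n\le1$ otherwise. Use \eqref{e:local} with $\eta/3$ in place of $\eta$ and $s=1+\eta/3$, and apply Lemma \ref{l:det}.

(b) There is nothing to prove if $\lambda_n(1-\eta)\le\delta_n$. Otherwise $\Psi(H_n)\ge n^{\eta/4}$. This forces $H_n\ge c\log n$, and so $p\ge\sqrt n$ by \eqref{e:H}. Take $i$ as in Lemma \ref{l:ray}, and note that $|x_i|^2\ge cp$. For small $\eps$ we have $\xi_i+1\le\eta H_n/4$, since otherwise
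\[
\Psi(H_n)\le(\Psi(1)n^\eps)^{\lceil4/\eta\rceil}<n^{\eta/4}.
\]
Apply (A5) at $t=(1-3\eta/4)H_n$. It gives a sign $\sigma$ with $\sigma g_i(\sigma t)\ge\Psi((1-\eta)H_n)/(2K)$. For $s\ge1-\eta/2$ we have $\sigma x_i^T\theta_s\ge sH_n-1\ge t$, so $|\zeta_s|$ obeys the same lower bound.

Put $\mu=\min\{1,\lambda_n(1-\eta)\}$. The fraction in \eqref{e:ray} is at least $c\min\{1,\zeta_s^2p/n\}$. For $s\le2$, the right side of \eqref{e:ray} is thus at most $s+C\delta_n$. When also $s\ge1-\eta/2$, it is at most $s(1-c\mu)+C\delta_n$, where we may take $c\le1/2$. Hence $Q(\theta_s)<q$ for all $0\le s\le1+c\mu-2C\delta_n$. By Lemma \ref{l:fit}(iv), $W(\theta_s)=q$ at $s=1+O(\delta_n)$. The bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:iff}}]
Under power growth, \eqref{e:H} shows that $\lambda_n(s)\le Cp/n$ for $p\le\sqrt n$, and that $\lambda_n(s)$ has order $p^{1+2\gamma}/n^{1+\gamma}$ otherwise. Under exponential growth, $\lambda_n(s)=(p/n)e^{2sH_n}$. If $\tau<1/4$, then $p\le C\sqrt n\log n$, and $\lambda_n(1+\eta)\to0$ for small $\eta$. If $\tau>1/4$, then $p\ge\sqrt n$, and $\lambda_n(1-\eta)\to\infty$ for small $\eta$. Theorem \ref{t:main} now proves the positive claims, and also the negative claims along any subsequence with $p\le n^{1-\eta}$.

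It remains to treat $n^{1-\eta}<p=o(n)$ when $\gamma>0$ or the growth is exponential. We may take $\eta\le1/4$ so small that $(p/n)\Psi(sp/\sqrt n)^2\to\infty$ for every $s>0$. Work on the event $|x_1|^2\ge cp$, whose probability is bounded below. Put $h=\sigma A^{-1}x_1/\sqrt n$ and $u=h/|h|$, for a sign $\sigma$ to be chosen.

By \eqref{e:few}, Cauchy--Schwarz and the last assertion of Lemma \ref{l:fit},
\[
|S^\circ(\htheta)|=|S^\circ(\htheta)-S_n(\htheta)|\le O_P(\delta_n)\,(|J(\htheta)|/n)^{1/4}=o_P(\delta_n).
\]
Lemma \ref{l:clip} then gives $\bar S(\htheta+sh)=s\sigma x_1/\sqrt n+o_P(\delta_n)$, uniformly for bounded $s\ge0$. Write $\zeta_s=g_1(x_1^T(\htheta+sh))$. Since $B_n\succeq cI$ and $B_n\succeq\zeta_s^2x_1x_1^T/n$ on this ray, \eqref{e:clip} yields
\[
\sqrt{Q(\htheta+sh)/q}\le Cs\min\{1,\sqrt{n/p}/|\zeta_s|\}+o_P(1).
\]
Fix $s_0>0$ with $Cs_0<1/2$. For $s\ge s_0$, Lemma \ref{l:fit}(ii) gives $\sigma x_1^T(\htheta+sh)\ge cs_0p/\sqrt n$. By (A5), monotonicity and $\xi_1\le n^\eps$, one choice of $\sigma$ makes $\inf_{s\ge s_0}|\zeta_s|\sqrt{p/n}\to\infty$. Hence $r_{PV}(u)/\delta_n\to\infty$ in probability on our event.

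On the other hand, $W(\htheta+ru)\ge nr^2(u^T\hat Au)^2/(u^T\hat Bu)$, and $u^T\hat Au\ge c$. Up to sign, $u$ is independent of the $x_j$ with $j\ne1$. So
\[
u^T\hat Bu\le\frac{g_1(x_1^T\htheta)^2|x_1|^2}{n}+\Big\{\frac1n\sum_jg_j(x_j^T\htheta)^4\cdot\frac1n\sum_{j\ne1}(x_j^Tu)^4\Big\}^{1/2}=O_P(1).
\]
Thus $r_{SW}(u)=O_P(\delta_n)$, and $\Delta_n$ does not tend to zero in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:all}}]
(a) Let $\theta\in\Theta$ and $s=\|\theta-\htheta\|_*\ge1$, so that $s\le s_{\max}=C\sqrt{n/p}$. We have $|S_n(\theta)|\ge c|\theta-\htheta|$ and $Q\ge n|S_n|^2/\|B_n\|$. By \eqref{e:spike} and Lemma \ref{l:fit}(iii),
\[
Q(\theta)/q\ge\frac{c}{s^{-2}+\phi(s)},\qquad\phi(s)=\frac{\Psi(2sH_n)^2}{Ns^2}.
\]
For both kinds of growth, $\log\phi$ is convex in $\log s$. The maximum of $\phi$ on $[1,s_{\max}]$ is therefore at an endpoint. The hypotheses give $\phi(1)\to0$. Also $\phi(s_{\max})\le CN^{-2}\Psi(C\sqrt d)^2$, which is eventually below any prescribed constant if $c_0$ is small. Hence $Q>q$ whenever $s$ exceeds a constant $s_0>1$. For $s\le s_0$, apply \eqref{e:local} and Lemma \ref{l:det}, noting that $\lambda_n(2s_0)\le C\lambda_n(1)\to0$ under the hypotheses.

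(b) With high probability some index $i$ has $|x_i|^2\ge cp$ and $\xi_i\le C$. Fix a small $r>0$, put $u=\sigma x_i/|x_i|$ for a sign $\sigma$, and let
\[
F(\theta)=\frac1n\sum_{j\ne i}\int_0^{x_j^T\theta}g_j(t)\,dt .
\]
For fixed $\theta\in\Theta$, each summand has mean at most $C|\theta|^2$ and a bounded sixth moment. Conditioning on $x_i$ and taking a union bound over $i$ and $\sigma$, we get $F(2ru)\le Cr^2$ with high probability, with $C$ free of $r$. By convexity also $F(ru)\le Cr^2$. Lemma \ref{l:ulln} for the reduced sample gives $F(\theta)\ge c|\theta|^2-C\delta_n$ on $\Theta$.

Let $\tilde\theta$ minimize $F$ over $\Theta\cap\{u^T\theta=r\}$. Then $r\le|\tilde\theta|\le Cr$ and $F(\tilde\theta)>0$. For small $r$ this point is interior to $\Theta$, so $\nabla F(\tilde\theta)=\nu u$ for a scalar $\nu$. Convexity gives $F(2ru)\ge F(\tilde\theta)+\nu r$ and $0=F(0)\ge F(\tilde\theta)-\nu r$. Thus $0<\nu\le Cr$.

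With $\zeta=g_i(\sigma r|x_i|)$, we have $S_n(\tilde\theta)=\nu u+\zeta x_i/n$ and $B_n(\tilde\theta)\succeq\zeta^2x_ix_i^T/n$. By (A5), one choice of $\sigma$ gives $|\zeta|\ge c\Psi(cr\sqrt p)$. Formula \eqref{e:Q} now yields
\[
\sqrt{Q(\tilde\theta)/q}\le\frac1{\sqrt q}\Big(1+\frac{n\nu}{|x_i||\zeta|}\Big)\le o(1)+\frac{Cn}{p\,\Psi(cr\sqrt p)} .
\]
This is less than one when $C_0$ is large. Finally, $|\tilde\theta-\htheta|\ge r/2$.
\end{proof}

Suppose in part (b) that also $p=o(\sqrt n)$. For each fixed $s>1$, \eqref{e:local} and Lemma \ref{l:det} give $Q>q$ on $\|\theta-\htheta\|_*=s$. For small $r$ we have $B_n\succeq B^\circ\succ0$ on the segment from $\htheta$ to $\tilde\theta$, so $Q$ is continuous there. The solution of $Q=q$ on this segment that is closest to $\tilde\theta$ therefore has $W/q\to\infty$.

\begin{proof}[\textbf{Proof of Theorem \ref{t:vol}}]
Let $U$ be the ball of radius $r_n$ about $\htheta$, and let $k=\eps d/\log N$. Uniformly on $U$, $A^\circ=A+o(1)$ and $B^\circ=B+o(1)$. If $p<\log n$, then $k<1$ and every $J(\theta)$ is empty. As in Lemma \ref{l:det}, $Q=(1+o(1))W$ on $U$, and $U$ contains $\{W\le4q\}$. This settles that case.

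Now let $p\ge\log n$, so that $k\log(en/k)\le C\eps p$ and $\delta_n=o(r_n)$. Let $\beta_j$ be the volume of the unit ball in $\mathbb R^j$. We compare both volumes with $v_n=\beta_p(q/n)^{p/2}(\det V)^{1/2}$.

\emph{The sandwich region.} Add the terms $i\in J=J(\htheta)$ to $A^\circ(\htheta)$ one at a time. The determinant formula for a rank-one update gives
\[
0\le\log\frac{\det\hat A}{\det A^\circ(\htheta)}\le C\sum_{i\in J}(1+\log M_i+|x_i^T\htheta|)\le C\{k\log(Cn/k)+\sqrt{kd}\}\le C\eps p .
\]
The third inequality uses Jensen's inequality, $\sum_iM_i^2\le Cn$ and Lemma \ref{l:sparse}(i). The same bound holds for $\hat B$. Hence $|\log(\vol\{W\le q\}/v_n)|\le C\eps p$.

\emph{The pivot region, from below.} Put $T=\sqrt{n/q}\,B^{-1/2}\bar S$. By Lemma \ref{l:clip}, $T$ is injective and Lipschitz on $U$, with Jacobian determinant $e^{o(p)}\beta_p/v_n$ almost everywhere. With $\mathcal C=U\cap\{Q\le q\}$, a change of variables gives
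\begin{equation}\label{e:cov}
\vol(\mathcal C)/v_n=e^{o(p)}\vol(T(\mathcal C))/\beta_p .
\end{equation}
Let $\bar F$ be the strongly convex function with gradient $\bar S$, and let $|w|\le1$. Since $|\bar S(0)|\le C\delta_n$, the minimizer over $\Theta$ of $\bar F(\theta)-\sqrt{q/n}\,w^TB^{1/2}\theta$ has norm at most $C\delta_n$. It lies in $U$ and solves $T(\theta)=w$. By \eqref{e:clip} and $B_n\succeq B^\circ$, we have $\sqrt{Q/q}\le(1+o(1))|T|+o(1)$ on $U$. So $T(\mathcal C)$ contains the ball of radius $1-\eps$.

\emph{The pivot region, from above.} For a set $J$ of indices let $E_J$ be the span of $\{B^{-1/2}x_i:i\in J\}$. Take $\theta\in\mathcal C$, a unit vector $w\perp E_{J(\theta)}$, and $v=B^{-1/2}w$. Then $v^Tx_i=0$ for every exceptional observation. Hence $v^TS_n=v^T\bar S$ and $v^TB_nv=v^TB^\circ v=1+o(1)$. By \eqref{e:Q}, $|w^TT(\theta)|\le1+o(1)$. Thus $T(\theta)$ is within $1+o(1)$ of $E_{J(\theta)}$. Also $|T|\le\sqrt N$ on $U$, because $|\bar S|\le Cr_n$ there.

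It follows that $T(\mathcal C)$ is covered by at most $(en/k)^k\le e^{C\eps p}$ cylinders. Each has volume at most $\beta_j\beta_{p-j}N^{j/2}e^{o(p)}$ for some $j\le k$. Here $N^{j/2}\le e^{\eps p}$. The product of balls of radii $\sqrt{j/p}$ and $\sqrt{1-j/p}$ lies in the unit ball, and $j/p\to0$, so
\[
\beta_j\beta_{p-j}/\beta_p\le(p/j)^{j/2}(1-j/p)^{-(p-j)/2}=e^{o(p)} .
\]
Together with \eqref{e:cov} and the lower bound, this gives $|\log(\vol(\mathcal C)/v_n)|\le C\eps p$.

For each $\eps$ these bounds hold almost surely for all large $n$. Letting $\eps$ decrease to zero along a sequence completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:window}}]
Here $A=aI$, $B=bI$, $q\sim p$, and $|x_i|^2\sim p$ uniformly in $i$. So $H_n^2\sim bp^2/(a^2n)$, which grows like a positive power of $n$, and $pH_n^{2\gamma}/(bn)\to\kappa$. Take $\eps$ so small that $n^\eps=o(H_n)$. Let $s=\|\theta-\htheta\|_*$ range over a bounded interval. Uniformly in $\theta$,
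\[
\frac{p}{bn}\max_ig_i(x_i^T\theta)^2\le\kappa s^{2\gamma}+o(1).
\]
Also $G(\theta)^2=O(N)$, so $A_n=aI+o(1)$ by \eqref{e:spike}.

A $p\times j$ standard Gaussian matrix has norm above $\sqrt p+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). There are at most $e^{C\eps p}$ candidates for $J(\theta)$. A union bound gives $\|\sum_{i\in J(\theta)}x_ix_i^T\|\le(1+C\sqrt\eps)p$ with high probability. Therefore
\[
\frac{s^2}{1+(1+C\sqrt\eps)\kappa s^{2\gamma}}-o(1)\le\frac{Q(\theta)}q\le s^2+o(1).
\]
On the ray of Lemma \ref{l:ray}, $\zeta_s^2|x_i|^2/(bn)\to\kappa s^{2\gamma}$ uniformly, so \eqref{e:ray} gives $Q(\theta_s)/q\le s^2/(1+\kappa s^{2\gamma})+o(1)$.

The function $z-1-\kappa z^\gamma$ is negative at $0$, convex for $\gamma\le1$, and strictly concave for $\gamma>1$. It touches zero without crossing only in the excluded case. Thus $s^2/(1+\kappa s^{2\gamma})<1$ for all $s<R$. Since $\eps$ is arbitrary, the largest first crossing over all directions tends to $R$, and the smallest is at least $1-o(1)$. By Lemma \ref{l:fit}(iv), the sandwich boundary lies at $s=1+o(1)$.
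\end{proof}

\section{Multi-Predictor Results}\label{a:multi}

\begin{proof}[\textbf{Proof of Theorem \ref{t:multi}}]
Let $U=\{|\theta|\le C_2\delta_n\}$ for a large constant $C_2$. By Lemma \ref{l:sparse}(i), $|x_i^T\theta|\le t_n=CC_2d/\sqrt n$ on $U$. If $\xi_i\le t_n$, the $i$th term of $G$ is at most $\Psi(2t_n)$. Otherwise $t_n\le n^\eps$, so $N\ge n^{1/3}$, and the term is at most $M_i^2\le N^{1/4}$. For a suitable $C_1$ we have $2t_n\le C_1p/\sqrt n$ when $p\ge\log n$, and $t_n\le1$ otherwise. By \eqref{e:spike} and Lemma \ref{l:ulln},
\[
\sup_U\{\|A_n-A\|+\|B_n-B\|\}\le C(\delta_n+\bar\lambda_n)\to0 .
\]
In particular $A_n\succeq I/(2K)$ on $U$. The maximizer of the likelihood over $U$ has norm at most $2K|S_n(0)|$. For large $C_2$ it is interior, it is the unique zero of $S_n$ in $U$, and $U$ contains $\{\|\theta-\htheta\|_*\le2\}$. Lemma \ref{l:det} gives the bound on $\Delta_n$, and also $r_{SW}(u)\le C\sqrt{p/n}$. If $p=o(\sqrt n)$, then $\bar\lambda_n\le Cp/n$, and \eqref{e:abs} follows.
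\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 535--561.

Boos, D. D. (1992). On generalized score tests. \emph{Amer. Statist.} 46, 327--333.

Bourgain, J. (1999). Random points in isotropic convex sets. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, 53--58.

Chang, W. and Kuchibhotla, A. K. (2024). Confidence sets for $Z$-estimation problems using self-normalization. arXiv:2407.12278, version of July 2024.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} I, 317--366.

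El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110, 14557--14562.

Freedman, D. A. (2007). How can the score test be inconsistent? \emph{Amer. Statist.} 61, 291--295.

Harmon, J. W. and Hoff, P. D. (2015). A pivot-based improvement to sandwich-based confidence intervals. arXiv:1512.08815.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 120--135.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.} 1, 221--233.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Liu, L. and Harchaoui, Z. (2023). Confidence sets under generalized self-concordance. arXiv:2301.00260.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

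Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Stat.} 15, 326--391.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.

\endgroup
\end{document}
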